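# FINDING PROJECTIONS ONTO THE INTERSECTION OF CONVEX SETS WITH A SHARP ERROR BOUND INDEPENDENT OF THE NUMBER OF SETS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a parallel method for projecting a point $v_0$ onto the nonempty intersection of finitely many closed convex sets in a real Hilbert space. Each step uses one projection onto each set and one projection onto an intersection of half-spaces. The iterates $v_n$ converge in norm to the projection $p$ without any regularity assumption. If there are Lagrange multipliers whose norms add up to at most $M$, then
$$\|v_n-p\|^2\le\frac{M^2-\|v_0-p\|^2}{n(n+2)}$$
for every $n\ge1$, whatever the number of sets. The method does not need to know $M$. In infinite dimension, and with the number of sets unrestricted, no deterministic parallel projection method can replace $n(n+2)$ by a larger number, for any $n$.

Math. Subj. Class: 46C05; 65K05; 90C25; 90C60

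Key words and phrases: best approximation, parallel projection method, rate of convergence, complexity lower bound.

## 1 Introduction

Let $C_1,\dots,C_r$ be closed convex sets in a real Hilbert space $H$, with nonempty intersection $C^*$. We wish to compute the projection $p=P_{C^*}v_0$ of a point $v_0$ from the projections $P_j$ onto the separate sets. We write $d=\|v_0-p\|$. Crombez [7] solved this problem by a parallel method whose weights and relaxation coefficient are fixed at each step by geometrical conditions. His main theorem states that the iterates converge in norm to $p$. It gives no error estimate.

That method belongs to the family introduced by Haugazeau [12]; for general convergence theorems we refer to [2] and [6]. For linearly regular sets, Pang [18] proved that Haugazeau's method with the most remote set has error $O(n^{-1/2})$. For iterations of Halpern's type [11] in $\mathbb R^m$, Barros, Guigues, Behling and Santos [1] obtained $O(n^{-\gamma/(4-2\gamma)})$ under a Hölder error bound with exponent $\gamma$. An approach by exact penalties is given in [13].

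Faster rates are known for accelerated versions of Dykstra's method [4]. Suppose that $v_0-p=\sum_j g_j$, with $g_j$ normal to $C_j$ at $p$. The dual method of Beck and Teboulle [3], started at zero, then has error at most
$$\frac{2}{n+1}\Big(r\sum_{j=1}^r\|g_j\|^2\Big)^{1/2}. \tag{1}$$
Related accelerated splitting methods are found in [5] and [8]. The bound (1) grows with $r$, even when the additional sets play no part in the solution.

We modify Crombez's iteration so that norm convergence still holds under his sole assumption $C^*\neq\emptyset$, and so that
$$\|v_n-p\|^2\le\frac{M^2-d^2}{n(n+2)},\qquad M=\sum_{j=1}^r\|g_j\|, \tag{2}$$
whenever such $g_j$ exist. The resulting error bound is always smaller than (1). If only $s$ of the $g_j$ are nonzero, it is smaller by a factor of at least $\sqrt{3r/s}$. Under a Hölder error bound the same iteration has error $O(n^{-\gamma/(2-\gamma)})$, which doubles the exponent of [1].

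We also show that (2) is sharp. Let $H$ be infinite dimensional, fix $n$ and $0<d<M$, and let $r$ be large enough. Then every deterministic method that uses $n$ rounds of projections has, on some problem with these data, a squared error greater than
$$\frac{M^2-d^2}{n(n+2)+2(M^2-d^2)/d^2}. \tag{3}$$
For fixed $r\ge2$ we prove only that the order $M/n$ is optimal; other methods may have better constants there. Throughout we count rounds of projections onto the $C_j$. Each of our steps also solves a quadratic program in $r$ variables, which may be done approximately.

The ingredients of the iteration are known. Projection onto the intersection of supporting half-spaces is studied in [17], and is combined with Halpern's step in [1]. Linearizing several functions at an averaged point goes back to Nesterov [16, Section 2.3]; see also [14] and, for smooth functional constraints, [21]. For exactly optimal methods in other problem classes we refer to [9] and [19]. Our lower bound uses a resisting oracle in the sense of [15]. To our knowledge, the particular iteration, the bound (2) and the construction behind (3) are new.

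Section 2 describes a single parallel step. In section 3 we construct the sequence and prove two estimates. In section 4 we derive its convergence and the error bounds. Section 5 contains the lower bounds.

## 2 Viewing a parallel step as a projection onto an intersection of half-spaces

We assume $d>0$, and put
$$\rho(x)=\max_j\|x-P_jx\|,\qquad S(a,b)=\{z\in H:\langle z-b,b-a\rangle\ge0\}.$$
The function $\rho$ is convex and continuous, and vanishes exactly on $C^*$. If $b$ is the projection of $a$ onto a closed convex set, then that set lies in $S(a,b)$.

We call $M\geq 0$ a *multiplier bound* if
$$\langle v_0-p,x-p\rangle\le M\rho(x)\quad\text{for all }x\in H. \tag{4}$$
Taking $x=v_0$ shows that $M\ge d$. There are two standard situations in which (4) holds.

(a) Let $v_0-p=\sum_jg_j$, where $\langle g_j,z-p\rangle\le0$ for all $z\in C_j$. Then $\langle g_j,x-p\rangle\le\langle g_j,x-P_jx\rangle$, so (4) holds with $M=\sum_j\|g_j\|$.

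(b) Let $\operatorname{dist}(x,C^*)\le\kappa\rho(x)$ near $p$. We always have
$$\langle v_0-p,x-p\rangle\le\langle v_0-p,x-P_{C^*}x\rangle\le d\operatorname{dist}(x,C^*). \tag{5}$$
So (4) holds near $p$ with $M=\kappa d$. It extends to all $x$, because $\rho(p+t(x-p))\le t\rho(x)$ for $0\le t\le1$.

Projecting a point $y$ onto all the sets gives the polyhedron
$$O(y)=\bigcap_{j=1}^rS(y,P_jy)\supset C^*.$$
We shall use it to move a second point $u$, in general different from $y$. For $\varepsilon\ge0$ we call $v$ an *$\varepsilon$-projection of $u$ onto $O(y)$* if
$$O(y)\subset S(u,v)\quad\text{and}\quad\operatorname{dist}(v,S(y,P_jy))\le\varepsilon\ \text{ for all }j. \tag{6}$$
For $\varepsilon=0$ this says that $v=P_{O(y)}u$. With nonnegative weights $\mu(j)$ of sum $1$ we associate the set
$$S_\mu=\Big\{z:\sum_j\mu(j)\langle z-P_jy,P_jy-y\rangle\ge0\Big\}\supset O(y).$$

**Lemma 1.**

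(i) *Let $u\notin O(y)$. There are weights $\mu$ that maximize $\operatorname{dist}(u,S_\mu)$, and for any such weights*
$$P_{O(y)}u=u+\lambda\Big(\sum_j\mu(j)P_jy-y\Big),\qquad\lambda=\frac{\sum_j\mu(j)\langle P_jy-u,P_jy-y\rangle}{\|\sum_j\mu(j)P_jy-y\|^2}. \tag{7}$$

(ii) *Let $\varepsilon>0$ and $z_0=u$. As long as some $S(y,P_jy)$ is at distance greater than $\varepsilon$ from $z_l$, let $z_{l+1}$ be the projection of $u$ onto $S(u,z_l)\cap S(y,P_jy)$. After at most $\operatorname{dist}(u,O(y))^2/\varepsilon^2$ steps this stops at an $\varepsilon$-projection of $u$ onto $O(y)$.*

*Proof.*

(i) Put $v=P_{O(y)}u$. Since $O(y)$ is a polyhedron, $v-u=\sum_j\nu_j(P_jy-y)$, where $\nu_j\ge0$ and $\nu_j\langle v-P_jy,P_jy-y\rangle=0$. For weights $\mu$ proportional to the $\nu_j$, the point $v$ is therefore the projection of $u$ onto $S_\mu$. Every $S_\mu$ contains $v$, so the maximal distance is $\|v-u\|$, and $v=P_{S_\mu}u$ for every maximizing $\mu$. Now (7) is the formula for the projection onto a half-space.

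(ii) By induction, $O(y)\subset S(u,z_l)$. Hence $\|z_l-u\|\le\operatorname{dist}(u,O(y))$. As $z_{l+1}$ belongs to $S(u,z_l)\cap S(y,P_jy)$,
$$\|z_{l+1}-u\|^2\ge\|z_l-u\|^2+\|z_{l+1}-z_l\|^2>\|z_l-u\|^2+\varepsilon^2 .$$
This bounds the number of steps, and the last point satisfies (6). $\square$

For $u=y$ the formula for $\lambda$ in (7) is that of [7]. The inner iteration in (ii) is Haugazeau's method for $r$ half-spaces. Its steps have a closed form [12] and need no further projections onto the $C_j$.

## 3 Construction of the sequence

Choose tolerances $\varepsilon_n\ge0$ and put $s_0=v_0$. For $n\ge1$ let
$$\begin{aligned}
u_n&=\frac1n v_0+\frac{n-1}{n}v_{n-1},\\
y_n&=\frac{(n-1)s_{n-1}+2u_n}{n+1},\\
v_n&=\text{an }\varepsilon_n\text{-projection of }u_n\text{ onto }O(y_n),\\
s_n&=\frac{(n-1)s_{n-1}+2v_n}{n+1}.
\end{aligned}\tag{8}$$
In step $n$ only the point $y_n$ is projected onto the sets $C_j$. We shall also need
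$$x_n=s_n-\frac{2}{(n+1)^2}(v_n-v_0), \tag{9}$$
which is a convex combination of $v_0,\dots,v_n$.

By (6) we have $p\in S(u_n,v_n)$, and so $\|v_n-p\|\le\|u_n-p\|$. By induction, all the points in (8) and (9) lie in the closed ball with centre $p$ and radius $d$.

In the computations of this section and the next we translate so that $v_0=0$. Then $\|p\|=d$, $u_1=0$, and
$$nv_n=(n+1)u_{n+1},\qquad\frac{n(n+1)}2s_n=\sum_{i=1}^niv_i. \tag{10}$$
We put
$$\Delta_n=u_{n+1}-u_n,\qquad\Gamma_n=\sum_{i=1}^ni(i+1)\|\Delta_i\|^2,\qquad E_n=2\sum_{i=1}^ni\varepsilon_i,$$
and further $c_n=n/(n+1)$ and, for $n\geq1$, $B_n=(\Gamma_n/c_n)^{1/2}$.

Our first estimate uses only the first condition in (6).

**Lemma 2.**

*For $n\ge1$,*
$$B_n^2+n(n+2)\|v_n-p\|^2+d^2\le(n+1)^2\langle p,p-x_n\rangle. \tag{11}$$

*Proof.*

Since $p\in S(u_i,v_i)$,
$$2i^2\langle v_i-u_i,v_i\rangle\le2i^2\langle v_i-u_i,p\rangle. \tag{12}$$
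By (10), the left-hand side equals
$$\begin{aligned}
&2(i+1)^2\|u_{i+1}\|^2-2i(i+1)\langle u_i,u_{i+1}\rangle\\
&\qquad=i(i+1)\|\Delta_i\|^2+(i+1)(i+2)\|u_{i+1}\|^2-i(i+1)\|u_i\|^2.
\end{aligned}$$
Its sum over $i=1,\dots,n$ is $\Gamma_n+c_n\,n(n+2)\|v_n\|^2$. For the right-hand side we have
$$\sum_{i=1}^n2i^2(v_i-u_i)=2\sum_{i=1}^n\big(i^2v_i-i(i-1)v_{i-1}\big)=n(n+1)(2v_n-s_n).$$
Summing (12), dividing by $c_n$ and using (9), we find
$$B_n^2+n(n+2)\|v_n\|^2\le(n+1)^2\langle p,2v_n-s_n\rangle=2n(n+2)\langle p,v_n\rangle-(n+1)^2\langle p,x_n\rangle.$$
Adding $(n+1)^2\|p\|^2=n(n+2)\|p\|^2+d^2$ to both sides gives (11). $\square$

The second condition in (6) shows that the same number $B_n$ controls the distance from $x_n$ to each set separately. This is why $r$ does not enter the error bounds.

**Lemma 3.**

*For $n\ge1$,*
$$\rho(x_n)\le\frac{2(B_n+E_n)}{(n+1)^2}. \tag{13}$$

*Proof.*

Put $X_n=\frac12n(n+1)x_n$ and $Y_n=\frac12n(n+1)y_n$. By (8)–(10),
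$$X_n=\sum_{i\le n}iv_i-u_{n+1},\qquad Y_n=\sum_{i<n}iv_i+nu_n.$$
Hence
$$Y_n=X_{n-1}+(n+1)u_n,\qquad X_n=Y_n+n\Delta_n. \tag{14}$$

Fix $j$. Let $w_0=p$ and $w_n=P_jy_n$ for $n\ge1$; all these points lie in $C_j$. Put
$$W_n=\tfrac12n(n+1)(w_n-x_n),\qquad\omega_n=\|W_n\|/\sqrt{c_n}\quad(n\ge1),\qquad W_0=0,\quad\omega_0=0.$$

Now fix $n\ge1$ and put $G=\frac12n(n+1)(w_n-y_n)$. By (14), $W_n=G-n\Delta_n$. Choose $\zeta$ with $\|\zeta\|\le\varepsilon_n$ and $v_n+\zeta\in S(y_n,w_n)$, and put $\Delta'=\Delta_n+c_n\zeta$. The set $S(y_n,w_n)$ also contains $w_{n-1}$, and therefore contains
$$z=\frac{(n-1)w_{n-1}+2(v_n+\zeta)}{n+1}.$$
By (10) and (14), $\frac12n(n+1)(z-y_n)=W_{n-1}+(n+1)\Delta'$. So the inequality $\langle z-w_n,w_n-y_n\rangle\ge0$ reads
$$\|G\|^2\le\langle G,W_{n-1}\rangle+(n+1)\langle G,\Delta'\rangle.$$
As $c_n^{-1}-2=-c_{n-1}$, it follows that
$$\begin{aligned}
c_n^{-1}\|G-n\Delta'\|^2&=c_n^{-1}\|G\|^2-2(n+1)\langle G,\Delta'\rangle+n(n+1)\|\Delta'\|^2\\
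&\le-c_{n-1}\|G\|^2+2\langle G,W_{n-1}\rangle+n(n+1)\|\Delta'\|^2\\
&\le\omega_{n-1}^2+n(n+1)\|\Delta'\|^2.
\end{aligned}$$
The last step also holds for $n=1$, where $c_0=0$ and $W_0=0$.

We take square roots and replace $\Delta'$ by $\Delta_n$. This changes each side by at most $n\sqrt{c_n}\,\varepsilon_n$, so
$$\omega_n\le\big(\omega_{n-1}^2+n(n+1)\|\Delta_n\|^2\big)^{1/2}+2n\sqrt{c_n}\,\varepsilon_n.$$
Since $c_n$ is increasing, induction gives
$$\omega_n\le\sqrt{\Gamma_n}+\sqrt{c_n}E_n=\sqrt{c_n}(B_n+E_n).$$
Therefore
$$\operatorname{dist}(x_n,C_j)\le\|w_n-x_n\|=\frac{2\sqrt{c_n}\,\omega_n}{n(n+1)}\le\frac{2(B_n+E_n)}{(n+1)^2}.\qquad\square$$

## 4 Convergence of the sequence $\{v_n\}$ to $P_{C^*}v_0$

Since $\|x_n-p\|\le d$, lemma 2 gives $B_n\le(n+1)d$. By lemma 3,
$$\rho(x_n)\le\frac{2d}{n+1}+\frac{2E_n}{(n+1)^2}.$$
Suppose that $\varepsilon_n\to0$. Then $E_n=o(n^2)$, and so $\rho(x_n)\to0$. The sequence $\{x_n\}$ is bounded and $\rho$ is weakly lower semicontinuous. Hence every weak cluster point $a$ of $\{x_n\}$ lies in $C^*$, and thus satisfies $\langle p,p-a\rangle\le0$. It follows that $\limsup\langle p,p-x_n\rangle\le0$. Dividing (11) by $(n+1)^2$, we obtain
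$$\|v_n-p\|\to0\quad\text{and}\quad B_n=o(n).$$
In particular, (13) gives $\rho(x_n)=o(1/n)$ when all $\varepsilon_n$ vanish.

Next let $M$ be a multiplier bound. By (4) and (13), the right-hand side of (11) is at most $2M(B_n+E_n)$. Completing the square gives
$$n(n+2)\|v_n-p\|^2+(B_n-M)^2\le M^2-d^2+2ME_n. \tag{15}$$
When all $\varepsilon_n$ vanish, this also gives $B_n\le2M$, and hence $\rho(x_n)\le4M/(n+1)^2$.

Finally, let all $\varepsilon_n$ vanish, and suppose that for some $\kappa>0$ and $0<\gamma\le1$
$$\operatorname{dist}(x,C^*)\le\kappa\rho(x)^\gamma\quad\text{whenever }\|x-p\|\le d. \tag{16}$$
Put $t=\rho(x_n)$. From (5), (11), (13) and $n(n+2)\ge\frac34(n+1)^2$ we get
$$\tfrac14(n+1)^2t^2+\tfrac34\|v_n-p\|^2\le\kappa d\,t^\gamma.$$
So $t^{2-\gamma}\le4\kappa d/(n+1)^2$ and $\|v_n-p\|^2\le\frac43\kappa d\,t^\gamma$.

We have proved the following theorem.

**Theorem 1.**

*Let $C_1,\dots,C_r$ be closed convex sets in $H$ with nonempty intersection $C^*$, let $v_0\notin C^*$, and put $p=P_{C^*}v_0$ and $d=\|v_0-p\|$. Construct $\{v_n\}$ and $\{x_n\}$ by (8) and (9), with tolerances $\varepsilon_n\to0$.*

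(i) *The sequence $\{v_n\}$ converges in norm to $p$.*

(ii) *For every multiplier bound $M$ and every $n\ge1$,*
$$\|v_n-p\|^2\le\frac{M^2-d^2+4M\sum_{i=1}^ni\varepsilon_i}{n(n+2)}.$$

*Suppose now that all $\varepsilon_n=0$, so that $v_n=P_{O(y_n)}u_n$. Then for every $n\ge1$ the following hold.*

(iii) *We have $\rho(x_n)\le2d/(n+1)$. Moreover, $\rho(x_n)=o(1/n)$.*

(iv) *For every multiplier bound $M$,*
$$\|v_n-p\|^2\le\frac{M^2-d^2}{n(n+2)},\qquad\rho(x_n)\le\frac{4M}{(n+1)^2}.$$
*In particular, if $\operatorname{dist}(\cdot,C^*)\le\kappa\rho$ near $p$, then $\|v_n-p\|^2\le(\kappa^2-1)d^2/(n(n+2))$.*

(v) *If (16) holds, then*
$$\|v_n-p\|^2\le\frac{4\kappa d}{3}\left(\frac{4\kappa d}{(n+1)^2}\right)^{\gamma/(2-\gamma)}.$$

We remark that the iteration uses none of $d$, $M$, $\kappa$ and $\gamma$, and that the number of steps need not be fixed in advance.

## 5 Sharpness of the error bound

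A *deterministic method with $N$ rounds* for $r$ sets works as follows. In round $k$ it chooses one point $y_{k,j}$ for each $j$, and receives the points $P_jy_{k,j}$. After round $N$ it returns a point $v$. The chosen points and $v$ may be arbitrary functions of $v_0$ and of the answers from earlier rounds, and the method may know $N$, $d$ and $M$. Since different points may be sent to different sets, this covers the parallel methods of Dykstra's type, as well as [3], [7] and (8).

We use the following form of the product Ramsey theorem.

**Proposition 1.** [10, Section 5.1]

*Given positive integers $\ell$, $c$ and $K'$, there is an integer $K$ with the following property. If a product of $\ell$ sets of size $K$ is coloured with $c$ colours, then the factors have subsets of size $K'$ whose product has a single colour.*

**Theorem 2.**

*Let $H$ be infinite dimensional, $v_0\in H$, $N\ge1$ and $0<d<M$. There is an integer $r$ with the following property. For every deterministic method with $N$ rounds for $r$ sets, there are closed convex sets $C_1,\dots,C_r$ with nonempty intersection such that*

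(i) *$\|v_0-p\|=d$;*

(ii) *$v_0-p=\sum_jg_j$, with $g_j$ normal to $C_j$ at $p$ and $\sum_j\|g_j\|\le M$;*

(iii) *the returned point $v$ satisfies*
$$\|v-p\|^2>\frac{M^2-d^2}{N(N+2)+2(M^2-d^2)/d^2}.$$

*Proof.*

We build the sets while the method runs. In each round some of them are cut by one more half-space, in such a way that all earlier answers remain correct.

*Step 1: the parameters.* Put $q=M^2/d^2-1$, and let $\eta_*>0$ solve $\eta_*(N+2+\eta_*)=q$. Since $N\eta_*<q$,
$$\frac{\eta_*}{N+\eta_*}=\frac{q}{N(N+2)+N\eta_*+q}>\frac{q}{N(N+2)+2q}.$$
Choose a rational $\eta\in(0,\eta_*)$ close to $\eta_*$, then a small rational $\delta>0$ and a large integer $L$. Put $\tau_k=k+\eta$ and
$$d_0^2=\frac1\eta-N\delta,\qquad h^2=\frac1{\tau_N}-N\delta,\qquad M_0^2=\frac1\eta+N+2+\eta.$$
By continuity the choices can be made so that $h^2>0$ and
$$\frac{M_0^2}{d_0^2}\le1+q,\qquad\Big(1-\frac1L\Big)\frac{h^2}{d_0^2}>\frac{q}{N(N+2)+2q}.$$
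After a translation and a change of scale, it therefore suffices to take $v_0=0$ and to find sets with
$$\|p\|=d_0,\qquad\sum_j\|g_j\|=M_0,\qquad\|v-p\|^2\ge(1-1/L)h^2. \tag{17}$$

The number $h^2\tau_N/\tau_{N+1}^2$ is rational and lies in $(0,1)$. So there are a positive integer $J$ and a rational $\theta\in(0,1)$ with
$$\frac{\tau_{N+1}^2}{\tau_N}\Big(\theta+\frac{1-\theta}{J}\Big)=h^2. \tag{18}$$
Choose an integer $m\ge N\tau_N/(\eta\delta^2)$ for which $m/\tau_0,\dots,m/\tau_N$ and $\theta m/\tau_N$ are integers. Let $F_0$ be a set with $m/\eta$ elements. Put $K_N=LJ$. For $k=N,\dots,1$, let $K_{k-1}$ be given by proposition 1 with $\ell=m/\tau_{k-1}$, $c=2^{|F_0|}$ and $K'=K_k$.

The convex sets will be indexed by $\sigma\in A_0=\{1,\dots,K_0\}^{F_0}$, so $r=|A_0|$. Choose pairwise orthogonal vectors $f(i,b)$, for $i\in F_0$ and $1\le b\le K_0$, each of squared norm $1/m$. For $I\subset F_0$ put
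$$e(I,\sigma)=\sum_{i\in I}f(i,\sigma_i).$$

*Step 2: the rounds.* We shall choose sets $F_0\supset F_1\supset\dots\supset F_N$ with $|F_k|=m/\tau_k$, and product sets $A_0\supset A_1\supset\dots\supset A_N$. The $i$-th factor of $A_k$ will have $K_k$ elements if $i\in F_k$, and one element otherwise.

Let $D_0(\sigma)$ be the closed ball with centre $0$ and radius $\eta^{-1/2}$. Once $F_{k-1}$ is known, where $1\le k\le N+1$, we define
$$a_k(\sigma)=e(F_0\setminus F_{k-1},\sigma)+\tau_k\,e(F_{k-1},\sigma),$$
$$D_k(\sigma)=\{x\in D_{k-1}(\sigma):\langle a_k(\sigma),x\rangle\ge1/\eta-(k-1)\delta\}.$$
These sets are nonempty. Indeed, $e(F_0,\sigma)$ has squared norm $1/\eta$, and its inner product with each $a_k(\sigma)$ is $1/\eta+1$.

We maintain the following property, which is void for $k=0$:

$(\ast)_k$ For $\sigma\in A_k$, the answers given for the index $\sigma$ in rounds $1,\dots,k$ lie in $D_{k+1}(\sigma)$.

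Suppose that the method has chosen the points $y_{k,\sigma}$ of round $k$. Fix $\sigma\in A_{k-1}$. Let $w_1,\dots,w_{k-1}$ be the earlier answers for $\sigma$, and let $w_k$ be the projection of $y_{k,\sigma}$ onto $D_k(\sigma)$. All these points lie in $D_k(\sigma)$.

Let $I$ be a uniformly distributed random subset of $F_{k-1}$ of size
$$\frac m{\tau_{k-1}}-\frac m{\tau_k}=\frac{|F_{k-1}|}{\tau_k}.$$
For $w\in D_0(\sigma)$ put $\xi_i=\langle f(i,\sigma_i),w\rangle$, for $i\in F_{k-1}$. By Bessel's inequality, $\sum\xi_i^2\le1/(\eta m)$. The sum $\sum_{i\in I}\xi_i$ has mean $\tau_k^{-1}\sum\xi_i$. By the variance formula for sampling without replacement, its variance is at most $\tau_k^{-1}\sum\xi_i^2$. Hence
$$\mathbb E\,\langle e(F_{k-1},\sigma)-\tau_ke(I,\sigma),w\rangle^2\le\frac{\tau_k}{\eta m}\le\frac{\delta^2}N.$$
Adding these inequalities for $w=w_1,\dots,w_k$, we find a set $I=I(\sigma)$ of the stated size with
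$$|\langle e(F_{k-1},\sigma)-\tau_ke(I,\sigma),w_l\rangle|\le\delta\qquad(l=1,\dots,k). \tag{19}$$

Colour each $\sigma\in A_{k-1}$ by $I(\sigma)$. By proposition 1 we can shrink the factors with index in $F_{k-1}$ to size $K_k$, so that only one colour $I_k$ remains. Put $F_k=F_{k-1}\setminus I_k$. Obtain $A_k$ by shrinking the factors with index in $I_k$ further, to one element each.

We now give the answers of round $k$. For $\sigma\in A_k$ we answer with the point $w_k$ above. For $\sigma\in A_l\setminus A_{l+1}$ with $l<k$ we answer with the projection of $y_{k,\sigma}$ onto $D_l(\sigma)$. Since $\tau_{k+1}=\tau_k+1$,
$$a_{k+1}(\sigma)-a_k(\sigma)=e(F_{k-1},\sigma)-\tau_ke(I_k,\sigma).$$
So (19) gives $(\ast)_k$.

*Step 3: the point $p$.* Let $v$ be the point returned after round $N$. The vector $z=e(F_0\setminus F_N,\sigma)$ is the same for all $\sigma\in A_N$, and $\|z\|^2=1/\eta-1/\tau_N$.

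For $i\in F_N$, label the elements of the $i$-th factor of $A_N$ by the pairs $(l,b)$ with $1\le l\le L$ and $1\le b\le J$. Fix $I\subset F_N$ with $\theta|F_N|$ elements. Let $\sigma^{l,b}\in A_N$ have entry $(l,1)$ at every $i\in I$, and entry $(l,b)$ at every $i\in F_N\setminus I$. Put
$$p_l=\frac1J\sum_{b=1}^Ja_{N+1}(\sigma^{l,b}).$$
The vectors $z,p_1-z,\dots,p_L-z$ are pairwise orthogonal. By (18), $\langle a_{N+1}(\sigma^{l,b})-z,p_l-z\rangle=h^2$ for every $b$. Averaging over $b$ gives $\|p_l-z\|=h$, and so
$$\langle a_{N+1}(\sigma^{l,b}),p_l\rangle=\|p_l\|^2=\|z\|^2+h^2=\frac1\eta-N\delta=d_0^2. \tag{20}$$

As a function of $v$, the average of $\|v-p_l\|^2$ over $l$ is smallest at the mean of the $p_l$, where it equals $(1-1/L)h^2$. So we can fix $l$ with $\|v-p_l\|^2\ge(1-1/L)h^2$. Put $A_{N+1}=\{\sigma^{l,1},\dots,\sigma^{l,J}\}$, and define
$$C_\sigma=D_{k(\sigma)}(\sigma),\qquad k(\sigma)=\max\{k\le N+1:\sigma\in A_k\}.$$

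*Step 4: verification.* We first check that all answers were projections onto the $C_\sigma$. In a round $k>k(\sigma)$ this holds by definition. In a round $k\le k(\sigma)$ the answer was the projection onto $D_k(\sigma)$, which contains $C_\sigma$. By $(\ast)_{\min(k(\sigma),N)}$ this answer lies in $C_\sigma$, so it is also the projection onto $C_\sigma$. Hence the method, applied to these sets, returns $v$.

Next, $p_l$ belongs to every $C_\sigma$. By (20) it lies in $D_0(\sigma)$, and it satisfies the last constraint with equality when $\sigma\in A_{N+1}$. Let $1\le k\le N$ and $\sigma\in A_k$. Both $a_k(\sigma)$ and $p_l-e(F_0\setminus F_k,\sigma)$ are nonnegative combinations of the $f(i,b)$. Therefore
$$\langle a_k(\sigma),p_l\rangle\ge\langle a_k(\sigma),e(F_0\setminus F_k,\sigma)\rangle=\frac1\eta-\frac1{\tau_{k-1}}+\frac{\tau_k}{\tau_{k-1}\tau_k}=\frac1\eta,$$
so the other constraints hold as well.

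Finally, put $g_\sigma=-a_{N+1}(\sigma)/J$ for $\sigma\in A_{N+1}$, and $g_\sigma=0$ otherwise. By (20), $g_\sigma$ is normal to $C_\sigma$ at $p_l$. Also $\sum g_\sigma=v_0-p_l$. Hence $p_l$ is the projection $p$ of $v_0$ onto the intersection. For $\sigma\in A_{N+1}$ we have
$$\|a_{N+1}(\sigma)\|^2=\frac1\eta+\frac{\tau_{N+1}^2-1}{\tau_N}=M_0^2,$$
so $\sum\|g_\sigma\|=M_0$. This proves (17). $\square$

Theorem 2 remains true for every larger $r$, since copies of $H$ may be added to the sets. Letting $M/d$ tend to $1$ shows that, for each $n$, no deterministic method satisfies (2) for all $r$ with a number larger than $n(n+2)$ in the denominator. For fixed $M/d$, the ratio of the bound (2) to the bound (3) is
$$1+\frac{2(M^2/d^2-1)}{n(n+2)},$$
which tends to $1$ as $n\to\infty$.

The number $r$ in theorem 2 is very large. When only $M$ is prescribed, two sets already force the order $M/N$. This follows from the usual chain construction (compare [16] and [20]).

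**Proposition 2.**

*Let $H$ be infinite dimensional, $v_0\in H$, $N\ge1$ and $M>0$. For every deterministic method with $N$ rounds for two sets, there are two intersecting closed affine subspaces, with multiplier bound $M$, for which $\|v-p\|^2\ge M^2/(12N^2)$.*

*Proof.*

We may take $v_0=0$ and $M^2=12N^3$. For orthonormal vectors $e_1,\dots,e_{2N}$ write $\xi_i=\langle x,e_i\rangle$, and put
$$C_1=\{x:\xi_1=1,\ \xi_i=\xi_{i+1}\text{ for even }i<2N\},\qquad C_2=\{x:\xi_i=\xi_{i+1}\text{ for odd }i<2N\}.$$
If $y$ is orthogonal to $e_k,\dots,e_{2N}$, then $P_1y$ and $P_2y$ depend only on $y$ and $e_1,\dots,e_k$. So we can choose $e_k$ in round $k$, orthogonal to all points submitted so far. At the end we choose $e_{N+1},\dots,e_{2N}$ orthogonal to all submitted points and to $v$. Since $p=\sum_ie_i$, we get $\|v-p\|^2\ge N$.

Moreover,
$$p=2Ne_1+\sum_{i=1}^{2N-1}(2N-i)(e_{i+1}-e_i).$$
Collecting the terms normal to $C_1$ and those normal to $C_2$ gives $-p=g_1+g_2$, with
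$$\|g_1\|^2+\|g_2\|^2=\frac{16N^3+2N}{3}\le6N^3.$$
Hence $\|g_1\|+\|g_2\|\le M$. $\square$

## References

[1] P. Barros, V. Guigues, R. Behling and L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451 (2026).

[2] H. H. Bauschke and P. L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, Math. Oper. Res. 26 (2001), 248–264.

[3] A. Beck and M. Teboulle, A fast dual proximal gradient algorithm for convex minimization and applications, Oper. Res. Lett. 42 (2014), 1–6.

[4] J. P. Boyle and R. L. Dykstra, A method for finding projections onto the intersection of convex sets in Hilbert spaces, Lecture Notes in Statistics 37, Springer, 1986, 28–47.

[5] A. Chambolle and T. Pock, A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions, SMAI J. Comput. Math. 1 (2015), 29–54.

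[6] P. L. Combettes, Strong convergence of block-iterative outer approximation methods for convex optimization, SIAM J. Control Optim. 38 (2000), 538–565.

[7] G. Crombez, Finding projections onto the intersection of convex sets in Hilbert spaces, Numer. Funct. Anal. Optim. 16 (1995), 637–652.

[8] D. Davis and W. Yin, A three-operator splitting scheme and its optimization applications, Set-Valued Var. Anal. 25 (2017), 829–858.

[9] Y. Drori and A. B. Taylor, Efficient first-order methods for convex minimization: a constructive approach, Math. Program. 184 (2020), 183–220.

[10] R. L. Graham, B. L. Rothschild and J. H. Spencer, Ramsey Theory, 2nd ed., Wiley, 1990.

[11] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967), 957–961.

[12] Y. Haugazeau, Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes, Thèse, Université de Paris, 1968.

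[13] A. Kundu, F. Bach and C. Bhattacharyya, Convex optimization over intersection of simple sets: improved convergence rate guarantees via an exact penalty approach, arXiv:1710.06465 (2017).

[14] G. Lan, Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization, Math. Program. 149 (2015), 1–45.

[15] A. S. Nemirovsky and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[16] Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.

[17] C. H. J. Pang, Set intersection problems: supporting hyperplanes and quadratic programming, arXiv:1212.6843 (2013).

[18] C. H. J. Pang, First order constrained optimization algorithms with feasibility updates, arXiv:1506.08247 (2015).

[19] J. Park and E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, Proc. 39th International Conference on Machine Learning, 2022.

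[20] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, Advances in Neural Information Processing Systems 29, 2016.

[21] Z. Zhang and G. Lan, Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization, arXiv:2210.05807 (2022, revised 2026).
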